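# Optimal control of the Stokes system in a perforated domain: sharp pressure estimates when the holes meet the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pressure in an interior optimal control problem for the Stokes system with bounded measurable elliptic coefficients in a periodically perforated domain of $\mathbb R^n$, $n\ge2$. Holes in interior cells are traction-free, and the no-slip condition holds on the rest of the boundary. The domain and the reference hole are of class $C^2$, and the hole lies strictly inside its cell. We prove that the inf-sup constant always degenerates: it is $O(\varepsilon^{1/2-2^{-n}})$, where $\varepsilon$ is the period. Nevertheless, the optimal and adjoint pressures both stay bounded in $L^2$, for all such domains and all $L^2$ targets, if and only if the hole has a positive principal curvature at each boundary point. Under this condition we find the exact order of the inf-sup constant, and the exact growth of the pressure for forces measured in Sobolev norms of order between $-1$ and $0$. Without it, the adjoint pressure in a suitable ball can exceed any prescribed rate along a sequence $\varepsilon\to0$.

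## 1 Introduction

This article concerns an optimal control problem (OCP) for the stationary Stokes system in a periodically perforated domain $\mathcal O_\varepsilon^*$. The holes have the size of the period and are not removed near the outer boundary, so they may cut it or nearly touch it. We ask for which holes the pressure remains bounded as $\varepsilon\to0$.

Uniform pressure estimates underlie the homogenization of the Stokes system. For no-slip holes they go back to Tartar [17] and Allaire [2], and for Fourier-type conditions to Conca [6]. The holes are often kept away from the outer boundary, as in the quantitative theory of Shen [16]. Lozinski [13] has recently allowed the solid to touch the wall, under a uniform John condition that excludes tangential and nearly tangential contacts. For no-slip pillars, Xin, Gong and Xu [18] show that the inf-sup constant has the order of the period. That is a bulk effect, and it is absent for traction-free holes.

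Friedrichs [9] observed that a quadratic cusp destroys an inequality implied by the inf-sup condition; see also [1]. On fixed cuspidal domains, Durán and López García [7, 8] obtained weighted substitutes, which give pressures in $L^r$ with $r<2$. A single contact or narrow gap at constant viscosity is studied in [15, 12].

Our OCP is that of Garg and Sardar [11], who keep the holes that meet the boundary. They use a uniformly bounded right inverse of the divergence [11, Lemma 4.2] to bound both pressures in $L^2$ [11, Theorem 4.3], and then pass to weak limits [11, Theorem 7.1]. We determine how far these estimates hold for $C^2$ domains and $C^2$ holes lying strictly inside their cells. The answer depends on the condition

$$\text{at every point of the boundary of the hole, at least one principal curvature is positive.}\tag{K}$$

- The uniform right inverse never exists in this geometry. The inf-sup constant is $O(\varepsilon^{1/2-2^{-n}})$ for every such domain and hole (Theorem 4.3).
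- Under (K), both pressures are bounded all the same, even when $\mathcal O^*_\varepsilon$ has cusps. It suffices that the force be bounded in a Sobolev norm of order $-1/2$, and this order is optimal (Theorem 7.1 and Corollary 7.2).
- Without (K), there are a ball and a fixed target for which the $L^1$ norm of the adjoint pressure exceeds a prescribed rate along a sequence $\varepsilon\to0$ (Theorem 7.4). Hence (4.6) and (7.1f) of [11] fail in general. In the plane, a nonconvex connected hole produces this failure in every $C^2$ domain.
- Condition (K) also decides the uniform pressure estimate when all holes are no-slip (Theorem 7.5).

Convexity is neither necessary nor sufficient for (K). A solid torus of revolution in $\mathbb R^3$ satisfies it, while the strictly convex set $\{x_1^4+x_2^4\le a^4\}$ does not.

The main difficulty is to bound the pressure without an inf-sup condition. A weighted estimate, in the spirit of [7, 8], loses a factor in the narrow gaps. We recover this factor by a compactness argument of the type introduced in [3]. The blow-up limit is a scalar equation of Reynolds type (compare [5]), and Moser's iteration [14] applies to it although the original problem is a system with measurable coefficients. The search for narrow gaps extends the greedy argument of Bambah and Chowla [4]. The counterexamples use the classical mechanism of a room with a narrow passage.

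Sections 2 and 3 describe the domain and the OCP. Section 4 treats the inf-sup constant. Section 5 gives the weighted estimate, and Section 6 removes the weight. The main pressure results are proved in Section 7.

## 2 Domain description and Notation

### 2.1 Domain description

Let $\mathcal T$ be the lattice generated by a basis $b_1,\dots,b_n$ of $\mathbb R^n$, $n\ge2$. Let $W$ be any translate of the open parallelepiped spanned by this basis. We assume throughout that:

- $\mathcal O$ is a bounded connected open set of class $C^2$;
- $Y\subset W$ is the closure of a nonempty open set of class $C^2$, and $W^*=W\setminus Y$ is connected.

Put $Y_\varepsilon=\bigcup_{\zeta\in\mathcal T}\varepsilon(\zeta+Y)$ and $\mathcal O_\varepsilon^*=\mathcal O\setminus Y_\varepsilon$. A cell $\varepsilon(\zeta+W)$ and its hole are called *free* if the cell is contained in $\mathcal O$. The union of the boundaries of the free holes is $\Gamma_1^\varepsilon$, and $\Gamma_0^\varepsilon=\partial\mathcal O_\varepsilon^*\setminus\Gamma_1^\varepsilon$. A *pocket* is a component of $\mathcal O_\varepsilon^*$ whose boundary does not meet $\Gamma_1^\varepsilon$.

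Let $\eta$ and $\nu$ be the outward unit normals of $\mathcal O$ and $Y_\varepsilon$. Curvatures are signed so that those of a ball are positive. We measure how close some hole is to touching $\partial\mathcal O$ from the inside by

$$\rho_\varepsilon^2=\min\Big\{1,\ \inf_{y\in\partial Y_\varepsilon,\ z\in\partial\mathcal O}\Big(\frac{|y-z|}{\varepsilon}+|\nu(y)-\eta(z)|^2\Big)\Big\}.\tag{2.1}$$

### 2.2 Notation

- Constants $c,C>0$ may depend on $\mathcal O,W,Y$, the ellipticity bounds and the Sobolev index $s$. They do not depend on $\varepsilon$, $\tau$ or the data. We write $X\asymp X'$ for $cX'\le X\le CX'$.
- The period $\varepsilon$ is always smaller than a constant depending on $\mathcal O,W,Y$.
- The rescaled sets are $U=\varepsilon^{-1}\mathcal O$, $\mathcal Y=\varepsilon^{-1}Y_\varepsilon$ and $\Omega=U\setminus\mathcal Y$.
- We write $x=(x',x_n)$. Balls in $\mathbb R^{n-1}$ are $B'_r(z)$, and $B'_r=B'_r(0)$.
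- $\|\cdot\|$ is the $L^2$ norm on the fluid domain, $\mathcal O_\varepsilon^*$ or $\Omega$ according to the variables in use.

## 3 Problem description and Optimality condition

Let $A$ be a measurable matrix field with $A\xi\cdot\xi\ge m_1|\xi|^2$ and $|A\xi|\le m_2|\xi|$, where $m_1>0$. Put $A_\varepsilon=A(\cdot/\varepsilon)$; this matrix acts on the gradient of each velocity component. Periodicity of $A$ will not be used. Given $\tau>0$ and $u_d\in L^2(\mathcal O)^n$, we minimize

$$J_\varepsilon(\theta)=\tfrac12\|u-u_d\|^2+\tfrac\tau2\|\theta\|^2$$

over $\theta\in L^2(\mathcal O_\varepsilon^*)^n$, where $u$ solves, with $f=\theta$,

$$\begin{cases}-\operatorname{div}(A_\varepsilon\nabla u)+\nabla p=f,\quad \operatorname{div}u=0&\text{in }\mathcal O_\varepsilon^*,\\ \nu\cdot A_\varepsilon\nabla u-p\nu=0&\text{on }\Gamma_1^\varepsilon,\\ u=0&\text{on }\Gamma_0^\varepsilon.\end{cases}\tag{3.1}$$

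Since cusps may occur, we specify the meaning of (3.1). Let $\mathcal V$ consist of the restrictions to $\mathcal O_\varepsilon^*$ of fields in $C_c^\infty(\mathbb R^n\setminus\Gamma_0^\varepsilon)^n$, and let $V$ be its closure in $H^1$. Extension by zero across $\Gamma_0^\varepsilon$, and cell by cell into the free holes, gives the uniform Poincaré inequality $\|\phi\|\le C\|\nabla\phi\|$ on $V$.

For $f\in L^2$, the Lax–Milgram lemma gives a unique solenoidal velocity $u\in V$. De Rham's theorem then gives $p\in L^2_{\rm loc}(\mathcal O_\varepsilon^*\cup\Gamma_1^\varepsilon)$ with

$$\int A_\varepsilon\nabla u:\nabla\phi-\int p\operatorname{div}\phi=\int f\cdot\phi\qquad(\phi\in\mathcal V).$$

Outside the pockets, $p$ is unique and depends continuously on $f$ in $L^2_{\rm loc}$. In each pocket it is unique up to a constant.

**Optimality condition.** The cost is strictly convex and coercive, so there is a unique optimal triple $(\bar u_\varepsilon,\bar p_\varepsilon,\bar\theta_\varepsilon)$. As in [11, Theorem 3.1], it is characterized by $\bar\theta_\varepsilon=-\bar v_\varepsilon/\tau$, where $(\bar v_\varepsilon,\bar q_\varepsilon)$ solves (3.1) with matrix $A_\varepsilon^t$ and force $\bar u_\varepsilon-u_d$. Comparison with the zero control gives

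$$\|\bar u_\varepsilon-u_d\|^2+\tau\|\bar\theta_\varepsilon\|^2\le\|u_d\|^2.\tag{3.2}$$

Let $\mathcal L$ be the self-adjoint operator in $L^2(\mathcal O_\varepsilon^*)^n$ associated with the form $\|\nabla\phi\|^2$ on $V$. Put $\|\phi\|_s=\|\mathcal L^{s/2}\phi\|$ for $|s|\le1$. We shall estimate

$$\beta_\varepsilon=\inf_{0\ne p\in L^2}\ \sup_{0\ne\phi\in V}\frac{\int p\operatorname{div}\phi}{\|p\|\,\|\nabla\phi\|},\qquad N_\varepsilon(s)=\sup_{0\ne f\in L^2}\frac{\|p\|}{\|f\|_{-s}}\quad(0\le s\le1).$$

In the second formula $p$ is the pressure of (3.1), and the value $+\infty$ is allowed. Lemma 4.2 of [11] amounts to the assertion $\beta_\varepsilon\ge c$.

## 4 Degeneration of the inf-sup constant

In Sections 4–6 we use the rescaled variables and keep the names $\Gamma_1,\mathcal V,V$. Define

$$\rho(x)^2=\min\Big\{1,\ \inf_{y\in\partial\mathcal Y,\ z\in\partial U}\big(|x-y|+|x-z|+|\nu(y)-\eta(z)|^2\big)\Big\}.$$

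Then $\rho^2$ is Lipschitz and $\min\rho=\rho_\varepsilon$. If $\rho(x)<1$, a minimizing $y$ satisfies $|x-y|\le\rho(x)^2$ and $\rho(y)\le\rho(x)$.

**Charts.** Fix a small $r_0>0$ and then a much smaller $r_1>0$. Let $y\in\partial\mathcal Y$ with $\rho(y)\le r_1$, and take orthonormal coordinates with origin $y$ and $e_n=\nu(y)$. The cylinder $\{|x'|<2r_0,\ |x_n|<2r_0\}$ lies in the cell of $y$ and meets the exterior of $U$. Thus this cell is not free. In the cylinder,

$$\mathcal Y=\{x_n\le g_-(x')\},\qquad U=\{x_n<g_+(x')\},$$

where $|g_\pm|\le r_0/20$, $|\nabla g_\pm|\le1/100$, $|D^2g_-|\le C$ and $|D^2g_+|\le C\varepsilon$. We call this the *chart at $y$*, and put

$$h=g_+-g_-,\qquad \sigma=(|h|+|\nabla h|^2)^{1/2},\qquad D(E)=\{x:\ x'\in E,\ g_-<x_n<g_+\}.$$

Since $|\nabla\sigma^2|\le C\sigma$, the function $\sigma$ is uniformly Lipschitz. Under (K), the largest principal curvature of $\partial Y$ has a positive minimum. For small $r_0$ and $\varepsilon$ we can then choose $e_1$ so that

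$$\partial_1^2h\ge c_0>0\quad\text{in }B'_{2r_0}.\tag{4.1}$$

Whether or not (K) holds, for $|x'|<r_0$ and $x_n$ between $g_-(x')$ and $g_+(x')$ we have

$$C_1^{-1}\rho(x)\le\sigma(x')\le C_1\rho(x).\tag{4.2}$$

For the first inequality, take for $y,z$ the vertical projections of $x$ onto the two graphs. For the second, we may assume $\rho(x)^2<r_0/2$. The minimizing points then lie in the cylinder, which gives $|h(x')|\le2\rho(x)^2$ and $|\nabla h(x')|\le C\rho(x)$.

Fields $\phi\in V$ vanish on both graphs. Hence, for almost every $x'$ with $h(x')>0$,

$$\int_{g_-}^{g_+}|\phi|^2dx_n\le h^2\int_{g_-}^{g_+}|\nabla\phi|^2dx_n.\tag{4.3}$$

The set $\Omega\cap\{\rho\le r_1\}$ is covered with bounded overlap by sets $D(B'_{r_0})$. Dividing (4.3) by $\sigma^2$ and using $h\le\sigma^2$, we get

$$\int_{\Omega\cap\{\rho\le r_1\}}\rho^{-2}|\phi|^2\le C\|\rho\nabla\phi\|^2\qquad(\phi\in V).\tag{4.4}$$

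**Lemma 4.1.** *Suppose that in some chart $h(z)=r^2$ and $|\nabla h(z)|\le\Lambda r$, where $|z|\le r_0/2$ and $0<r\le r_0$. Then, with constants depending also on $\Lambda$,*

$$\beta_\varepsilon\le Cr,\qquad N_\varepsilon(s)\ge c\,\varepsilon^{1-s}r^{1-2s}\quad(0\le s\le1).$$

*Proof.* For a small fixed $\kappa$ we have $r^2/2\le h\le2r^2$ in $B'_{\kappa r}(z)$. Fix $0\ne\psi\in C_c^\infty(B'_1)$. Let $p=\psi((x'-z)/(\kappa r))$ in $D(B'_{r_0})$ and $p=0$ elsewhere in $\Omega$. Then $\|\nabla p\|\le Cr^{-1}\|p\|$, and (4.3) gives

$$\Big|\int p\operatorname{div}\phi\Big|=\Big|\int\nabla p\cdot\phi\Big|\le Cr\|p\|\,\|\nabla\phi\|\qquad(\phi\in V).$$

This proves the first bound. In the original variables, $(0,p)$ solves (3.1) with $f=\nabla p$, and

$$\|f\|\le C(\varepsilon r)^{-1}\|p\|,\qquad\|f\|_{-1}\le Cr\|p\|.$$

The second bound follows from $\|f\|_{-s}\le\|f\|^{1-s}\|f\|_{-1}^s$. ∎

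The next lemma finds a narrow gap for every small $\varepsilon$.

**Lemma 4.2.** *There is $y\in\partial\mathcal Y\cap U$ whose nearest point $z\in\partial U$ satisfies*

$$c\varepsilon\le|y-z|\le C\varepsilon^{1-2^{1-n}},\qquad|\nu(y)-\eta(z)|^2\le C\varepsilon.$$

*Proof.* Let $R=R_0/\varepsilon$, where $R_0$ is less than the width of a tubular neighborhood of $\partial\mathcal O$. Let $d$ be the signed distance to $\partial U$, positive inside, and put

$$Z=\{d\ge R\},\qquad\Phi(x)=R^2-\operatorname{dist}(x,Z)^2=R^2-(R-d(x))_+^2.$$

The function $\Phi+|x|^2$ is convex, being a supremum of affine functions. Also $\Phi\to-\infty$ at infinity.

Let $\eta_0$ be the unit vector orthogonal to $b_2,\dots,b_n$ with $\kappa=b_1\cdot\eta_0>0$. Choose $y_0\in\partial Y$ with $\nu(y_0)=\eta_0$, and put $\Lambda=\max_i|b_i|^2$.

We choose integers $t_1,\dots,t_n$ in turn. Given $t_1,\dots,t_{k-1}$, define

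$$\Phi_k(t)=\max_{s_{k+1},\dots,s_n\in\mathbb R}\Phi\Big(y_0+\sum_{i<k}t_ib_i+tb_k+\sum_{i>k}s_ib_i\Big).$$

Let $t_k$ be the largest integer with $\Phi_k(t_k)\ge(n+1-k)\Lambda$. Put $\alpha_k=\Phi_k(t_k)$ and $\alpha_0=R^2$. Inductively, $\max\Phi_k=\alpha_{k-1}\ge(n+2-k)\Lambda$.

The function $\Phi_k+\Lambda t^2$ is convex. So for each $t$ there is $\ell$ with $\Phi_k(t+v)\ge\Phi_k(t)+\ell v-\Lambda v^2$ for all $v$. Maximizing over $v$ bounds $\ell^2$ by $4\Lambda(\alpha_{k-1}-\Phi_k(t))$. Thus

$$\Phi_k(t+v)\ge\Phi_k(t)-2|v|\sqrt{\Lambda(\alpha_{k-1}-\Phi_k(t))}-\Lambda v^2.$$

At a maximum point $t$, this shows that $t_k$ exists. At $t=t_k$ and $v=1$, the maximality of $t_k$ gives $\alpha_k\le C\sqrt{\alpha_{k-1}}$. Consequently $y=y_0+\sum t_ib_i$ satisfies

$$\Lambda\le\Phi(y)\le CR^{2^{1-n}}.$$

Since $\Phi(y)=d(y)(2R-d(y))$, the distance bounds follow.

Let $T=\max_{\overline U}x\cdot\eta_0$. Then $\max_Zx\cdot\eta_0=T-R$. There is an integer $t$ with $y_0\cdot\eta_0+\kappa t\in[T-2\kappa,T-\kappa]$, and it satisfies $\Phi_1(t)\ge R^2-(R-\kappa)^2\ge n\Lambda$. Hence $y\cdot\eta_0\ge T-2\kappa$. The point $y-(R-d(y))\eta(z)$ belongs to $Z$, so

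$$(R-d(y))\,(1-\eta(z)\cdot\eta_0)\le2\kappa.$$

This is the bound on the normals. ∎

**Theorem 4.3.** *For all $\mathcal O$ and $Y$ as in Section 2, and all small $\varepsilon$,*

$$\beta_\varepsilon+\rho_\varepsilon\le C\varepsilon^{1/2-2^{-n}}.$$

*Proof.* Lemma 4.2 bounds $\rho_\varepsilon$. In the chart at the point $y$ of that lemma, $h(0)\asymp|y-z|$ and $|\nabla h(0)|^2\le C\varepsilon\le Ch(0)$. Apply Lemma 4.1. ∎

## 5 A priori estimates with a weight

We assume (K) in Sections 5 and 6.

We use the Nečas–Bogovskii theorem [10, Chapter III] in the following form. On a bounded Lipschitz domain $S$, the divergence has a bounded right inverse from mean-zero $L^2$ functions to $H_0^1(S)^n$. Moreover, if $\nabla p=\operatorname{div}G$ with $G\in L^2(S)$, then $p\in L^2(S)$ and

$$\|p-p_S\|_{L^2(S)}\le C\|G\|_{L^2(S)},\tag{5.1}$$

where $p_S$ is the mean of $p$. If $S$ is star-shaped with respect to a ball, $C$ depends only on $n$ and the ratio of the diameters of $S$ and the ball.

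**Lemma 5.1.** *Let $p\in L^2_{\rm loc}(\Omega)$ and $\nabla p=\operatorname{div}G$ with $G\in L^2(\Omega)$. In each chart there is a smooth function $P(x')$ on $B'_{r_0}\cap\{h>0\}$ such that, for measurable $E\subset B'_{r_0}$,*

$$\int_{D(E)}\big(|p-P|^2+h^2|\nabla P|^2\big)\le C\int_{D(E^+)}|G|^2,\qquad E^+=\bigcup_{z\in E,\ h(z)>0}B'_{2h(z)}(z).$$

*Proof.* Since $|\nabla h|\le1/50$, we can cover $B'_{r_0}\cap\{h>0\}$ by balls $B'_{h(z_i)/4}(z_i)$ so that the balls $B'_{h(z_i)}(z_i)$ have bounded overlap. Take a partition of unity $\psi_i$ supported in $B'_{h(z_i)/2}(z_i)$, with $|\nabla\psi_i|\le C/h$.

The sets $S_i=D(B'_{h(z_i)}(z_i))$ are star-shaped with respect to balls of radius $h(z_i)/10$. So (5.1) holds on them with one constant. If the supports of $\psi_i$ and $\psi_j$ meet, then $|S_i\cap S_j|\ge c|S_i|$, and hence

$$|S_i|\,|p_{S_i}-p_{S_j}|^2\le C\int_{S_i\cup S_j}|G|^2.$$

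Put $P=\sum_ip_{S_i}\psi_i$. Then $p-P=\sum_i(p-p_{S_i})\psi_i$ and $\nabla P=\sum_{i,j}(p_{S_j}-p_{S_i})\psi_i\nabla\psi_j$. Sum the preceding estimates over the indices whose supports meet $E$. ∎

**Lemma 5.2.** *Let $Z\subset\mathbb R^{n-1}$ be a ball or a coordinate box. Let $H\in C^{1,1}(\overline Z)$ satisfy $|D^2H|\le C$ and $\partial_1^2H\ge c_0$, and put $\omega=Z\cap\{H>0\}$. If $w\in H^1_{\rm loc}(\omega)$ vanishes near $\partial Z$, then*

$$\int_\omega\big(H^2+H|\nabla H|^2\big)w^2\le C\int_\omega H^3|\nabla w|^2.\tag{5.2}$$

*If the right side is finite, $w$ is a limit in this seminorm of $H^1$ functions compactly supported in $\omega$. When $Z$ is a box, the bound for $\int_\omega H^2w^2$ only requires $w$ to vanish near the two faces normal to $e_1$.*

*Proof.* By truncation we may take $w$ bounded. Let $\chi$ be a cutoff equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $\int H^3|\nabla\chi(H/\delta)|^2\le C\delta$, we may replace $w$ by $\chi(H/\delta)w$. This also proves the density statement.

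Integrating $\partial_1(H^2\,\partial_1H\,w^2)$ along lines parallel to $e_1$ gives

$$\int\big(c_0H^2+2H(\partial_1H)^2\big)w^2\le\int H(\partial_1H)^2w^2+\int H^3(\partial_1w)^2.$$

This bounds $\int H^2w^2$. In the same way, integrating $\operatorname{div}(H^2w^2\nabla H)$ gives

$$\int H|\nabla H|^2w^2\le C\int H^2w^2+\int H^3|\nabla w|^2.\qquad∎$$

Fix $R=10(1+\operatorname{diam}W)$. For every $z\in U$, the ball $B(z,R/2)$ contains a free cell on which $\rho=1$.

**Lemma 5.3.** *There are $L$ and $C$ with the following property for all small $\varepsilon$. If $z\in U$, $p\in L^2_{\rm loc}(\Omega)$ and $\nabla p=\operatorname{div}G$ with $G\in L^2(\Omega)$, then for some constant $c_z$,*

$$\|\rho(p-c_z)\|_{L^2(\Omega\cap B(z,R))}\le C\|G\|_{L^2(\Omega\cap B(z,L))}.$$

*Proof.* Otherwise there are counterexamples with $\varepsilon_k\to0$ and $L=C=k$. After lattice translations, $z_k\in\overline W$. Along a subsequence, $U_k$ converges locally in $C^2$ to a set $\Pi$, which is either $\mathbb R^n$ or a half-space $\{x\cdot\eta<s\}$.

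**Step 1: $\Pi\setminus\mathcal Y$ is connected.** Only the half-space needs an argument. Suppose that a component meets no cell boundary. Then it is bounded, and $x\cdot\eta$ attains its minimum over the closure at some $y\in\Pi\cap\partial\mathcal Y$. Near $y$, the complement of $\mathcal Y$ belongs to this component, so it lies in $\{x\cdot\eta\ge y\cdot\eta\}$. All principal curvatures at $y$ are then nonpositive, contrary to (K).

From a point of a cell face in $\Pi$, one reaches a vertex along a segment in that face without increasing $x\cdot\eta$. Change the signs of the $b_i$ so that $b_i\cdot\eta\le0$. From any two vertices in $\Pi$, edges in the directions $b_i$ lead to a common vertex and stay in $\Pi$. This proves connectedness.

**Step 2: points other than tangency points.** Normalize $p_k$ to have mean zero on a fixed ball compactly contained in $\Pi\setminus\mathcal Y$. Call a quantity *controlled* if it is at most $C\int_{\Omega_k\cap B(0,L)}|G_k|^2$ for some fixed $C,L$ and all large $k$. By compactness, we reach a contradiction if every point has a neighborhood $\mathcal N$ for which $\int_{\Omega_k\cap\mathcal N}\rho_k^2p_k^2$ is controlled.

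By Step 1 and (5.1), $\int p_k^2$ is controlled on compact subsets of $\Pi\setminus\mathcal Y$.

Next let $x$ be a boundary point that is not a point of $\partial\Pi\cap\partial\mathcal Y$ with $\nu(x)=\eta$. Near $x$, the sets $\Omega_k$ are subgraphs of uniformly Lipschitz functions. Indeed, if $x$ lies on both surfaces, the direction $\eta-\nu(x)$ has a positive product with both outward normals $\eta$ and $-\nu(x)$ of the fluid. A suitable patch is therefore star-shaped with respect to a fixed interior ball, and (5.1) controls $\int p_k^2$ near $x$.

**Step 3: tangency points.** Let $x\in\partial\Pi\cap\partial\mathcal Y$ with $\nu(x)=\eta$, and use the chart at $x$. The limit $h_\infty$ of the gaps $h_k$ vanishes at $0$ together with its gradient. By (4.1), there is a thin box $Z=(-r_0/2,r_0/2)\times(-\delta,\delta)^{n-2}$ such that $h_\infty>0$ on the closure of $Z_0=Z\cap\{|x_1|>r_0/4\}$.

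Step 2 controls $\int_{D(Z_0)}p_k^2$. Lemma 5.1 then controls

$$\int_{Z_0}P_k^2,\qquad\int_Z(h_k)_+^3|\nabla P_k|^2,\qquad\int_{D(Z)}|p_k-P_k|^2.$$

Apply the last statement of Lemma 5.2 to $P_k$ times a cutoff in $x_1$ whose derivative is supported in $Z_0$. This controls $\int_Z(h_k)_+^2P_k^2$. Now apply (5.2) to $P_k$ times a cutoff compactly supported in $Z$. This controls $\int(h_k)_+\sigma_k^2P_k^2\,dx'$ near $0$. By (4.2), $\int\rho_k^2p_k^2$ is controlled near $x$. ∎

**Proposition 5.4.** *Let $p\in L^2_{\rm loc}(\Omega\cup\Gamma_1)$ and $G\in L^2(\Omega)$ satisfy $\int p\operatorname{div}\phi=\int G:\nabla\phi$ for all $\phi\in\mathcal V$. Then $\|\rho p\|\le C\|G\|$.*

*Proof.* In a free cell $\zeta+W$, we have $p\in L^2(\zeta+W^*)$ by (5.1). Extend $p$ into the hole by the constant that makes its mean over the cell zero. Solve $\operatorname{div}\phi=p$ in $H_0^1(\zeta+W)^n$. Testing with $\phi$ gives

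$$\|p\|_{L^2(\zeta+W^*)}\le C\|G\|_{L^2(\zeta+W^*)}.$$

Each ball $B(z,R)$ contains such a cell on which $\rho=1$. So Lemma 5.3 holds with $c_z=0$. Sum over a maximal $1$-separated set of points $z\in U$. ∎

## 6 The lubrication limit in a gap

In this section $u\in V$ is solenoidal, $\rho p\in L^2(\Omega)$, $F\in L^2(\Omega)$, and

$$\int(A\nabla u-F):\nabla\phi=\int p\operatorname{div}\phi\qquad(\phi\in C_c^\infty(\Omega)^n).\tag{6.1}$$

In a chart, let $\xi(x')$ be Lipschitz and compactly supported in $B'_{r_0}$. Then

$$\int(A\nabla u-F):\nabla(\xi u)=\int p\,u\cdot\nabla\xi.\tag{6.2}$$

To see this, test with $\xi\chi(\sigma/\delta)u$, where $\chi$ is the cutoff from the proof of Lemma 5.2. This is allowed because $p\in L^2$ on $\{\sigma\ge\delta\}$. By (4.3), the $L^2$ norm of $|u|\,|\nabla\chi(\sigma/\delta)|$ is at most $C\delta\|\nabla u\|_{L^2(\{\sigma<2\delta\})}=o(\delta)$. The norm of $p$ on $\{\sigma\ge\delta\}$ is $O(1/\delta)$. So the extra terms vanish as $\delta\to0$.

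Using $\xi^2$ in (6.2), together with (4.3) and Young's inequality, we obtain

$$\int\xi^2|\nabla u|^2\le C\int h^2|\nabla\xi|^2\big(p^2+|\nabla u|^2\big)+C\int\xi^2|F|^2.\tag{6.3}$$

The following lemma shows that the density $e=|\nabla u|^2+\sigma^2p^2$ cannot concentrate where $\sigma$ is small.

**Lemma 6.1.** *There is $C_0$ such that every $\vartheta\in(0,1)$ admits $r_\vartheta,C_\vartheta>0$ with the following property. In any chart, if $|z|\le r_0/2$, $0<r\le r_\vartheta$ and $\sigma(z)\le r$, then*

$$\int_{D(B'_r(z)\cap\{\sigma<\vartheta r\})}e\le C_0\vartheta^4\int_{D(B'_{4r}(z))}e+C_\vartheta\int_{D(B'_{4r}(z))}|F|^2.\tag{6.4}$$

*Proof.* Fix $\vartheta$ and suppose that no $r_\vartheta,C_\vartheta$ work. After normalization, we get a sequence of charts and solutions with $r=r_k\to0$ such that

$$\int_{D(B'_{4r}(z))}e=1,\qquad\int_{D(B'_{4r}(z))}|F|^2\to0,$$

and the left side of (6.4) exceeds $C_0\vartheta^4$. We show that its upper limit is at most $C\vartheta^4$, with $C$ independent of $\vartheta$ and $C_0$. This is a contradiction if $C_0>C$.

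**Step 1: a scalar limit equation.** On $B'_{4r}(z)$ we have $\sigma\le Cr$ and $|h|\le Cr^2$. Take $P$ from Lemma 5.1 with $G=A\nabla u-F$. Write $x'=z+ry$ and define

$$H_k(y)=r^{-2}h(x'),\qquad Q_k(y)=r^{(n+3)/2}P(x'),\qquad j_k(y)=r^{(n-7)/2}\int_{g_-}^{g_+}(u_1,\dots,u_{n-1})\,dx_n.$$

Let $\mu_k$ be the image of $|\nabla u|^2dx$ under $x\mapsto y$. Its mass on $B'_4$ is at most $1$. Along a subsequence, $\mu_k$ converges weakly to a measure $\mu$, and $H_k\to H$ in $C^1$. The function $H$ satisfies the hypotheses of Lemma 5.2, and $|H|+|\nabla H|\le C$. Put $\omega=B'_3\cap\{H>0\}$.

On $\{H_k>0\}$ we have $\operatorname{div}j_k=0$, and $H_k^{-3}|j_k|^2\,dy\le\mu_k$ by (4.3). Lemma 5.1 and $h\le\sigma^2$ give

$$\int_{B'_3\cap\{H_k>0\}}\big(H_k^3|\nabla Q_k|^2+H_k^2Q_k^2\big)\le C,\qquad\int_{D(B'_{3r}(z))}|p-P|^2\le C.\tag{6.5}$$

We may therefore assume that $Q_k\to Q$ weakly in $H^1_{\rm loc}(\omega)$ and strongly in $L^2_{\rm loc}(\omega)$, and that $j_k\to j$ weakly in $L^2_{\rm loc}(\omega)$. The enlargement $E\mapsto E^+$ has width $O(r)$ in the variable $y$. So lower semicontinuity gives

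$$\operatorname{div}j=0,\qquad\big(H^3|\nabla Q|^2+H^{-3}|j|^2\big)dy\le C\mu\ \text{ in }\omega,\qquad\int_\omega H^2Q^2\le C.$$

Use in (6.2) a nonnegative $\xi\in C_c^\infty(\omega)$, regarded as a function of $x'$. By (4.3), the $L^2$ norm of $|u|\,|\nabla_x\xi|$ is $O(r)$. We may thus replace $p$ by $P$ with an error $o(1)$, and

$$m_1\int\xi\,d\mu\le\lim_k\int Q_k\,j_k\cdot\nabla\xi=-\int\xi\,j\cdot\nabla Q.$$

Consequently

$$-j\cdot\nabla Q\ge c\big(H^3|\nabla Q|^2+H^{-3}|j|^2\big)\quad\text{a.e. in }\omega.\tag{6.6}$$

**Step 2: $Q$ is bounded.** Let $w\in H^1_{\rm loc}(\omega)$ vanish near $\partial B'_3$, with $[w]^2=\int_\omega H^3|\nabla w|^2<\infty$. Lemma 5.2 bounds $H_+w$ in $L^2$ and $H_+^{3/2}w$ in $H_0^1(B'_3)$ by $C[w]$. Sobolev's inequality then bounds $H_+^{3/2}w$ in $L^\gamma$, where $\gamma=2n/(n-1)$.

Put $t=2/(3\gamma-4)\in(0,1)$ and $\gamma_1=t\gamma+2(1-t)>2$. Hölder's inequality gives

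$$\int_\omega H^3|w|^{\gamma_1}\le\Big(\int_\omega|H^{3/2}w|^\gamma\Big)^t\Big(\int_\omega H^2w^2\Big)^{1-t}\le C[w]^{\gamma_1}.\tag{6.7}$$

The density statement of Lemma 5.2 also gives $\int_\omega j\cdot\nabla w=0$ for all such $w$.

Apply this identity to $\xi^2Q\min(|Q|,T)^{2\ell}$, where $\xi\in C_c^\infty(B'_3)$, $T>0$ and $\ell\ge0$. By (6.6) and Young's inequality, the function $w=Q\min(|Q|,T)^\ell$ satisfies

$$[\xi w]^2\le C(1+\ell)^2\int_\omega H^3|\nabla\xi|^2w^2.$$

Combine this with (6.7) and let $T\to\infty$. Put $\ell_i=(\gamma_1/2)^i$, and let $M_i$ be the norm of $Q$ in $L^{2\ell_i}(\omega\cap B'_{2+2^{-i}},H^3dy)$. We obtain $M_{i+1}\le(C2^i\ell_i)^{1/\ell_i}M_i$. The product of these factors converges, so

$$\operatorname*{ess\,sup}_{\omega\cap B'_2}|Q|\le CM_0\le C.\tag{6.8}$$

**Step 3: decay.** For $i=0,1,2,3$ put

$$E_i=\{|x'-z|<(1+i/4)r,\ \sigma<(1+i)\vartheta r\},\qquad I_k=(\vartheta r)^{-2}\int_{D(E_3)}h^2P^2.$$

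Since $\sigma$ is Lipschitz, there are cutoffs between consecutive sets $E_i$ with gradients at most $C/(\vartheta r)$. Also $E_1^+\subset E_2$ for large $k$.

Use the cutoff between $E_2$ and $E_3$ in (6.3). Since $h/(\vartheta r)\to0$, (6.5) gives

$$\int_{D(E_2)}|\nabla u|^2\le CI_k+o(1).$$

Apply (5.2) to $P$ times the cutoff between $E_0$ and $E_1$, and then use Lemma 5.1. This gives

$$\int_{D(E_0)}\sigma^2p^2\le C\int_{D(E_1)}h^2|\nabla P|^2+CI_k+o(1)\le CI_k+o(1).$$

Finally,

$$I_k\le\vartheta^{-2}\int_{B'_{7/4}\cap\{0<H_k<16\vartheta^2\}}H_k^3Q_k^2.$$

By (6.5), the part of the integral where $H_k<\delta$ is at most $C\delta$. The remaining part is taken over a subset of a fixed compact set in $\omega\cap B'_2$. By strong convergence and (6.8), its upper limit is at most $C\vartheta^6$. Letting $\delta\to0$ gives $\limsup I_k\le C\vartheta^4$. ∎

**Proposition 6.2.** *Under the assumptions of this section,*

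$$\|p\|+\|\rho^{-1}\nabla u\|\le C\big(\|\nabla u\|+\|\rho p\|+\|\rho^{-1}F\|\big).$$

*Proof.* Let $\mathcal E(r)$ and $\mathcal F(r)$ be the integrals of $|\nabla u|^2+\rho^2p^2$ and of $|F|^2$ over $\Omega\cap\{\rho<r\}$. For small $r$, choose a maximal $r$-separated set $\{x_i\}$ in $\Omega\cap\{\rho<\vartheta r/C_1\}$.

Each $x_i$ lies near the origin of a chart, and $\sigma(x_i')\le r$. The sets $D(B'_{4r}(x_i'))$ lie in $B(x_i,Cr)\cap\{\rho<Cr\}$, so they have bounded overlap. Summing (6.4), and decreasing $r_\vartheta$ if necessary, gives

$$\mathcal E(\vartheta r/C_1)\le C\vartheta^4\mathcal E(Cr)+C_\vartheta\mathcal F(Cr)\qquad(0<r\le r_\vartheta).$$

Put $\mathcal I(\delta)=\int_\delta^\infty\mathcal E(t)t^{-3}dt$, which is finite for $\delta>0$. Multiply the last inequality by $r^{-3}$ and integrate over $(C_1\delta/\vartheta,r_\vartheta)$. The result is

$$\mathcal I(\delta)\le C\vartheta^2\,\mathcal I(\delta)+C_\vartheta\big(\|\nabla u\|^2+\|\rho p\|^2+\|\rho^{-1}F\|^2\big).$$

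Fix $\vartheta$ with $C\vartheta^2\le1/2$ and let $\delta\to0$. By Fubini's theorem, $2\mathcal I(0)=\|\rho^{-1}\nabla u\|^2+\|p\|^2$. ∎

## 7 Sharp pressure estimates

**Theorem 7.1.** *Let $\mathcal O$ and $Y$ be as in Section 2, and assume (K). For all small $\varepsilon$ there are no pockets, and:*

*(a) $\beta_\varepsilon\asymp\rho_\varepsilon$;*

*(b) $N_\varepsilon(s)\le C$ for $0\le s\le1/2$;*

*(c) $1+N_\varepsilon(s)\asymp1+\varepsilon^{1-s}\rho_\varepsilon^{1-2s}$ for $1/2<s\le1$, both sides being infinite if $\rho_\varepsilon=0$;*

*(d) $\tau^{1/2}\|\bar p_\varepsilon\|+\|\bar q_\varepsilon\|\le C\|u_d\|$.*

*Proof.* We use the original variables and write $\rho$ for $\rho(\cdot/\varepsilon)$. The inequalities of Propositions 5.4 and 6.2 are unchanged by this rescaling.

**Step 1: consequences of the weighted estimate.** The indicator of a pocket would contradict Proposition 5.4 with $G=0$. For any $p\in L^2$, represent the functional $\phi\mapsto\int p\operatorname{div}\phi$ on $V$ by a field $G$ of the same norm. Then $\rho_\varepsilon\|p\|\le C\|G\|$, so $\beta_\varepsilon\ge c\rho_\varepsilon$.

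Now let $(u,p)$ solve (3.1), and suppose $\int f\cdot\phi=\int F:\nabla\phi$ on $\mathcal V$. The energy estimate and Proposition 5.4 give $\|\nabla u\|+\|\rho p\|\le C\|F\|$. Proposition 6.2 then gives

$$\|p\|\le C\|\rho^{-1}F\|.\tag{7.1}$$

**Step 2: upper bounds for $N_\varepsilon$.** Put $K_s=1$ for $s\le1/2$ and $K_s=1+\varepsilon^{1-s}\rho_\varepsilon^{1-2s}$ for $s>1/2$. We claim that

$$\|\phi\|_s\le CK_s\|\rho\nabla\phi\|\qquad(\phi\in\mathcal V).\tag{7.2}$$

This is clear for $s=1$. The case $s<1/2$ follows from the case $s=1/2$ by Poincaré's inequality. So let $1/2\le s<1$.

Take a dyadic partition of unity $(\chi_j)_{j\ge0}$ consisting of functions of $\rho^2$. We arrange that $\chi_0=1$ on $\{\rho\ge r_1\}$, that $\rho\asymp2^{-j}$ on the support of $\chi_j$, and that $|\nabla\chi_j|\le C\lambda_j$ with $\lambda_j=4^j/\varepsilon$. Put $\phi_j=\chi_j\phi$; only finitely many of these are nonzero. By (4.4),

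$$\|\nabla\phi_0\|^2+\sum_{j\ge1}4^{-j}\big(\|\nabla\phi_j\|^2+\lambda_j^2\|\phi_j\|^2\big)\le C\|\rho\nabla\phi\|^2.\tag{7.3}$$

For $0<s<1$, the sum $\sum_j\lambda^{2s}\lambda_j^{2-2s}/(\lambda^2+\lambda_j^2)$ is bounded uniformly in $\lambda>0$. Expand in eigenfunctions of $\mathcal L^{1/2}$ and apply the Cauchy–Schwarz inequality in $j$. This gives

$$\Big\|\sum_{j\ge1}\phi_j\Big\|_s^2\le C\sum_{j\ge1}\lambda_j^{2s-2}\big(\|\nabla\phi_j\|^2+\lambda_j^2\|\phi_j\|^2\big).$$

Here $4^j\lambda_j^{2s-2}=\varepsilon^{2-2s}2^{j(4s-2)}$, and $\phi_j=0$ unless $2^j\rho_\varepsilon\le C$. Together with (7.3) and $\|\phi_0\|_s\le C\|\nabla\phi_0\|$, this proves (7.2).

By (7.2) and the Hahn–Banach theorem, every $f\in L^2$ is represented by some $F$ with $\|\rho^{-1}F\|\le CK_s\|f\|_{-s}$. Now (7.1) gives (b) and the upper bound in (c). Assertion (d) follows from (3.2) and (b), applied to $A$ and to $A^t$.

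**Step 3: the reverse bounds.** By Theorem 4.3, $\rho_\varepsilon$ is small. Take the chart at a point $y\in\partial\mathcal Y$ with $\rho(y)=\rho_\varepsilon$, and let $r>\rho_\varepsilon$ be small. Then $\sigma(0)\le C_1r$.

Move from $0$ in that direction $\pm e_1$ in which the derivative of $h$ is nonnegative. By (4.1), within distance $Cr$ we reach a point where $h=(C_1r)^2$. At that point $|\nabla h|\le Cr$. Apply Lemma 4.1 and let $r\downarrow\rho_\varepsilon$. This completes (a) and (c). ∎

For spherical holes in a ball, the theorem becomes an arithmetic statement.

**Corollary 7.2.** *Let $\mathcal T=\mathbb Z^n$, $W=(-\frac12,\frac12)^n$, $Y=\overline{B(0,a)}$ with $0<a<\frac12$, and $\mathcal O=B(0,1)$. Then*

$$\beta_\varepsilon^2\asymp d_\varepsilon:=\min_{\zeta\in\mathbb Z^n}\big|\,|\zeta|+a-\varepsilon^{-1}\big|.$$

*Moreover, for $0\le s\le1$ the following hold.*

*(a) $N_\varepsilon(s)$ is bounded as $\varepsilon\to0$ if and only if $s\le1/2$. Also $\limsup\varepsilon^{-1/2}\beta_\varepsilon>0$.*

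*(b) If $n\ge3$, then $\beta_\varepsilon\le C\varepsilon^{1/2}$, and $N_\varepsilon(s)$ is bounded along some sequence $\varepsilon\to0$ if and only if $s\le3/4$.*

*(c) If $n=2$ and $0<\alpha\le1/2$, then $\beta_\varepsilon=O(\varepsilon^\alpha)$ if and only if the gap following each sum of two squares $k$ is $O(k^{1/2-\alpha})$.*

*Proof.* Put $R=1/\varepsilon$. The rescaled points in (2.1) are $y=\zeta+a\nu$ and $z=R\eta$. Taking $\nu=\eta=\zeta/|\zeta|$ gives $\rho_\varepsilon^2\le d_\varepsilon$. Conversely, the identity

$$|R\eta-a\nu|^2=(R-a)^2+Ra|\eta-\nu|^2$$

gives $\big||\zeta|+a-R\big|\le|y-z|+|\eta-\nu|^2$. Thus $\rho_\varepsilon^2=d_\varepsilon$.

We have $d_\varepsilon=0$ when $R-a$ is an integer, and $d_\varepsilon\ge c\varepsilon$ when $(R-a)^2\in\frac12+\mathbb Z$. For $n\ge3$ we always have $d_\varepsilon\le C\varepsilon$, because every positive integer congruent to $1$ modulo $4$ is a sum of three squares. Theorem 7.1 now gives (a) and (b).

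For (c), let $k<k'$ be consecutive sums of two squares. The maximum of $d_\varepsilon$ over $\sqrt k\le R-a\le\sqrt{k'}$ is comparable to $(k'-k)/\sqrt k$. ∎

For the disc, Theorem 4.3 is therefore equivalent to the Bambah–Chowla bound $O(k^{1/4})$ of [4]. Any better general exponent in the plane would improve that bound.

We turn to the necessity of (K). The next lemma, stated in rescaled variables, describes a pocket that has just opened.

**Lemma 7.3.** *Let $U_t$, $0\le t\le1$, be a continuous family of translates of sufficiently large dilates of $\mathcal O$, and put $\Omega_t=U_t\setminus\mathcal Y$. Let $B$ be a closed ball contained in every $\Omega_t$. Suppose that $B$ lies in a pocket for $t=0$ but not for $t=1$.*

*Then for every $\delta>0$ there are $t$ and a compactly supported Lipschitz function $\varphi$ such that:*

- *$B$ does not lie in a pocket of $\Omega_t$;*
- *$\varphi=1$ on $B$, and $\varphi=0$ on the fluid part of every free cell of $U_t$;*
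- *$\int_{\Omega_t}|\nabla\varphi|^2<\delta$.*

*These properties persist under small translations of $U_t$.*

*Proof.* **Step 1: the opening time.** Call a point of $\Omega_t$ *deep* if its distance to $\partial U_t$ exceeds $2\operatorname{diam}W$. A deep point lies in the closure of a free cell. Conversely, a free cell near $\partial U_t$ is joined to a deep point by a chain of adjacent free cells. To find the chain, translate the cell repeatedly by a vector $\pm b_i$ with $\pm b_i\cdot\eta\le-c$; the normal $\eta$ is almost constant at this scale.

So the pockets are exactly the components without deep points. A path to a deep point survives small perturbations of the domain. Hence there is a largest $t_*<1$ for which $B$ lies in a pocket, which we call $S$. Note also that a cell which is not free contains an exterior point of the domain, and so remains non-free under small perturbations.

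**Step 2: a cutoff with small energy.** Write $\Omega=\Omega_{t_*}$, and let $\Sigma$ be the set of points of $\partial\mathcal Y\cap\partial U_{t_*}$ where $\nu=\eta$. Near every boundary point outside $\Sigma$, the set $\Omega$ is a Lipschitz subgraph, as in Step 2 of Lemma 5.3. Therefore

$$\overline S\cap\overline{\Omega\setminus S}\subset\Sigma.$$

Let $\chi_r$ vanish where $\operatorname{dist}(\cdot,\Sigma)\le r$ and equal $1$ where $\operatorname{dist}(\cdot,\Sigma)\ge2r$, with $|\nabla\chi_r|\le1/r$. The sets $\overline S$ and $\overline{\Omega\setminus S}$ meet the support of $\chi_r$ in disjoint compact sets. So $\chi_r\mathbf 1_S$ is the restriction to $\Omega$ of a compactly supported Lipschitz function $\varphi$.

In the chart at a point of $\Sigma$ we have $h\le C|x'|^2$. Hence points of $\Omega$ within $2r$ of $\Sigma$ lie within $Cr^2$ of $\partial\mathcal Y$. For small $r$ this gives

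$$\int_\Omega|\nabla\varphi|^2\le r^{-2}\big|\Omega\cap\{r\le\operatorname{dist}(\cdot,\Sigma)\le2r\}\big|\le C\,\mathcal H^{n-1}\big(\{y\in\partial\mathcal Y:0<\operatorname{dist}(y,\Sigma)<3r\}\big).$$

The last sets decrease to the empty set, so the right side tends to $0$. Fix $r$ so that the integral is less than $\delta$ and $\varphi=1$ on $B$. Then take $t>t_*$ close to $t_*$. Step 1 and the continuity of the integral give all the assertions. ∎

**Theorem 7.4.** *Let $Y$ be as in Section 2, and suppose that (K) fails. Fix $A$, $\tau>0$ and a continuous function $\Psi:(0,1)\to(0,\infty)$.*

*(a) For a dense $G_\delta$ set of centers, the unit ball $\mathcal O$ admits a target $u_d\in L^2(\mathcal O)^n$ with*

$$\limsup_{\varepsilon\to0}\frac{\|\bar q_\varepsilon\|_{L^1(\mathcal O_\varepsilon^*)}}{\Psi(\varepsilon)}=\infty.\tag{7.4}$$

*(b) If all principal curvatures are negative at some point of $\partial Y$, then every bounded connected $C^2$ domain $\mathcal O$ admits such a target. This applies in particular when $n=2$ and some component of $Y$ is not convex.*

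*Both conclusions hold however the pressure constants in the pockets are chosen.*

*Proof.* **Step 1: an opening pocket produces a large pressure.** Suppose that Lemma 7.3 applies, and let $\varepsilon$ be the period corresponding to the resulting $t$. Take $u_d=-\nabla[\varphi(\cdot/\varepsilon)]$ in the fluid and $u_d=0$ in the holes. The optimality system is solved by

$$\bar\theta_\varepsilon=\bar u_\varepsilon=\bar v_\varepsilon=0,\qquad\bar p_\varepsilon=0,\qquad\bar q_\varepsilon=\varphi(\cdot/\varepsilon).$$

Since $B$ is not in a pocket, $\ell(u_d)=\int_{\varepsilon B}\bar q_\varepsilon$ defines a bounded linear functional on $L^2(\mathcal O)^n$. The target above shows that its norm is at least $\varepsilon^{1+n/2}|B|\delta^{-1/2}$.

For a given family $U_t$, the period stays in a compact subset of $(0,1)$, while $\delta$ is arbitrary. So for any $k$ we can arrange

$$\|\ell\|>k\Psi(\varepsilon).\tag{7.5}$$

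If a fixed domain $\mathcal O$ satisfies (7.5) for every $k$ with some $\varepsilon<1/k$, the uniform boundedness principle gives (7.4).

**Step 2: proof of (a).** Choose $y_0\in\partial Y$ where all principal curvatures are nonpositive, and fix a small $\varepsilon$. Consider the ball of radius $1/\varepsilon$ whose highest point in the direction $\nu(y_0)$ is $y_0+s\nu(y_0)$.

Its gap function is $h=s+h_0$, where $h_0(0)=0$, $\nabla h_0(0)=0$ and $D^2h_0(0)\le-\varepsilon I$. For small $s>0$, the gap is positive at $0$ and negative on a small sphere around $0$. It therefore encloses a pocket, in which we choose $B$. As $s$ increases to $4\operatorname{diam}W$, the ball $B$ stays in the fluid and becomes deep. So Lemma 7.3 applies.

The centers for which (7.5) holds at this $\varepsilon$ thus include a nonempty open set, together with its translates by $\varepsilon\mathcal T$. The union of these sets over small $\varepsilon<1/k$ is open and dense. Intersect over $k$ and apply Baire's theorem.

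**Step 3: proof of (b).** The normals at points where all curvatures are negative contain an open subset of the sphere. The support function of $\mathcal O$ cannot vanish on that whole subset. Otherwise the origin would be a boundary point with many normals. So we can choose such a point $y_0\in\partial Y$, and a point $x_0\in\partial\mathcal O$, with

$$\eta(x_0)=\nu(y_0)=:\nu_0,\qquad x_0\cdot\nu_0\ne0.$$

For large $R$, choose $\zeta\in\mathcal T$ with $|\zeta+y_0-Rx_0|\le\operatorname{diam}W$. Let $|R'-R|\le C$. In a fixed ball around $\zeta+y_0$, the boundary of $R'\mathcal O$ is within $O(1/R)$ of the plane

$$(x-\zeta-y_0)\cdot\nu_0=s,\qquad s=(R'x_0-\zeta-y_0)\cdot\nu_0.$$

For a small fixed $s_0>0$, the plane $s=s_0$ cuts off a pocket, and this pocket persists under the $O(1/R)$ perturbation. Since $x_0\cdot\nu_0\ne0$, a bounded change of $R'$ takes $s$ from $s_0$ to $4\operatorname{diam}W$. A fixed small ball in the pocket stays in the fluid and becomes deep. Thus Lemma 7.3 applies for arbitrarily large $R$, and Step 1 concludes the proof.

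The last assertion of (b) holds because a simple closed $C^2$ curve with nonnegative curvature is convex. ∎

The same criterion holds for the classical porous medium problem.

**Theorem 7.5.** *Let $Y$ be as in Section 2, and replace the boundary conditions in (3.1) by $u=0$ on all of $\partial\mathcal O_\varepsilon^*$. Then (K) holds if and only if every bounded connected $C^2$ domain $\mathcal O$ admits $C,\varepsilon_0>0$ such that*

$$\inf_{c\in\mathbb R}\|p-c\|\le C\|f\|\qquad(f\in L^2,\ \varepsilon\le\varepsilon_0).$$

*Proof.* Assume (K) and use the rescaled variables, in which the force is $g=\varepsilon f(\varepsilon\,\cdot)$. For $\phi\in H_0^1(\Omega)^n$, apply Poincaré's inequality cell by cell to $\chi_0\phi$, with $\chi_0$ as in the proof of Theorem 7.1. Together with (4.4), this gives $\|\phi\|\le C\|\rho\nabla\phi\|$.

Hence every $L^2$ force $g$ is represented by some $F$ with $\|\rho^{-1}F\|\le C\|g\|$. In particular $\|\nabla u\|\le C\|g\|$, and Lemma 5.3 applies with $\|G\|\le C\|g\|$.

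Take a maximal $1$-separated set $\{z_i\}\subset U$ and a uniformly Lipschitz partition of unity $\psi_i$ on $U$, supported in $B(z_i,2)$. Put $\pi=\sum c_{z_i}\psi_i$. If $|z_i-z_j|\le4$, the two balls in Lemma 5.3 share a cell on which $\rho=1$. The lemma therefore bounds $|c_{z_i}-c_{z_j}|$ by a local norm of $G$. Summing, we get

$$\|\rho(p-\pi)\|+\|\nabla\pi\|_{L^2(U)}\le C\|g\|.$$

Apply Proposition 6.2 to $(u,p-\pi)$, whose force is $g-\nabla\pi$. This gives $\|p-\pi\|\le C\|g\|$. Poincaré's inequality on $U$ gives $\|\pi-\pi_U\|_{L^2(U)}\le C\varepsilon^{-1}\|g\|$. Scaling back proves the estimate.

If (K) fails, repeat Step 2 of Theorem 7.4 with the solution $u=0$, $p=\varphi(\cdot/\varepsilon)$, $f=\nabla p$. This pressure equals $1$ on $\varepsilon B$ and vanishes on the fluid part of a whole cell in the same component. For fixed $\varepsilon$, the ratio $\inf_c\|p-c\|/\|f\|$ therefore exceeds $k$ once $\delta$ is small. The same Baire argument gives a ball for which the estimate fails. ∎

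## 8 Conclusions

For $C^2$ domains and $C^2$ holes strictly inside their cells, keeping the boundary holes always destroys the uniform inf-sup condition. The uniform $L^2$ bounds for the two pressures survive, for all domains and targets, exactly when the hole satisfies (K). In that case the single geometric quantity $\rho_\varepsilon$ determines the order of the inf-sup constant and the growth of the pressure for rough forces.

Some questions are left open. We do not claim that the general exponent $\frac12-2^{-n}$ is optimal, although Corollary 7.2 shows that it cannot be raised above $\frac12$. When (K) fails, our examples concern the adjoint pressure, and we have not decided whether the optimal state pressure alone stays bounded. We have not addressed the identification of the limit problem in [11], and none of our results depends on it.
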